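# Tight Approximation Thresholds for Sparsifying Influence Networks with Bounded, Calibrated Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given an independent cascade model and a log $A$ of propagations, the sparsification problem asks for the $k$ arcs of largest likelihood. Mathioudakis et al. proved that the log-likelihood is NP-hard to approximate within any factor, because it is hard even to make it finite. We determine what can be achieved when that obstacle is absent.

We make three assumptions. The arcs that every finite solution must keep give probability at least $\delta>0$ to each activation that other arcs can explain. The other arcs have probability at most $p<1$. The probabilities are calibrated, a first-order condition that maximum-likelihood estimates satisfy.

Fix $\delta$ and $p$, allow $\beta k$ arcs with $\beta\ge1$, and put $\beta_c=\frac1p\ln\frac1{1-p}$ and $\kappa=\ln\delta/\ln(\delta+p-\delta p)$. Unless P = NP, the best polynomial-time factor for the negative log-likelihood is $|A|^{1-\beta/\beta_c\pm o(1)}$ when $\beta<\beta_c$. This includes the original budget, $\beta=1$. When $\beta>\beta_c$, the best factor lies between $\kappa e^{-\beta}$ and $\kappa e^{-\beta}+4$. For $p\ge1/2$, the optimal likelihood can be matched without loss when $\beta\ge\ln\kappa+3$, and this is NP-hard when $\beta<\ln\kappa$.

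**Keywords:** Social Networks, Influence, Sparsification, Approximation

## 1. INTRODUCTION

An influence model learned from a propagation log usually has far more arcs than an analyst can inspect. Mathioudakis, Bonchi, Castillo, Gionis and Ukkonen [12] proposed keeping the $k$ arcs under which the log is most likely. Their main theorem states that this problem is NP-hard to approximate within any multiplicative factor.

Their proof separates zero likelihood from positive likelihood. Often, however, positive likelihood is easy to obtain. The model includes a node $\Omega$ for external influence, and the arcs leaving $\Omega$ may explain every activation with some small probability. The theorem says nothing about such inputs.

In this paper we give tight bounds for this setting. We study $(\delta,p)$-*bounded* instances, defined in Section 4. Their probabilities are calibrated, their indispensable arcs supply a baseline probability $\delta$, and their other arcs have probability at most $p$. We also let the algorithm enlarge the budget by a factor $\beta\ge1$. The answer depends on two numbers:

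$$\beta_c=\frac1p\ln\frac1{1-p},\qquad \kappa=\frac{\ln\delta}{\ln(\delta+p-\delta p)}.$$

We prove the following results for bounded instances. The algorithms are deterministic and run in polynomial time. The lower bounds assume P ≠ NP.

- For fixed $\delta$, $p$ and $\beta<\beta_c$, the factor $|A|^{1-\beta/\beta_c-\epsilon}$ is unattainable (Section 4), and $O(|A|^{1-\beta/\beta_c})$ is attainable (Section 5). Inapproximability thus persists when finite solutions are trivial to find. For $p=1/2$ and exactly $k$ arcs, the optimal exponent is $1-1/\ln4\approx0.279$.
- For fixed $\delta$, $p$ and $\beta>\beta_c$, the optimal factor is a constant between $\kappa e^{-\beta}$ and $\kappa e^{-\beta}+4$ (Sections 4 and 5). The drop from polynomial to constant costs about 39% more arcs when $p=1/2$, and about 5.4% more when $p=1/10$.
- For $p\ge1/2$, any $\beta\ge\ln\kappa+3$ suffices to match the likelihood of the best $k$ arcs, and no $\beta<\ln\kappa$ does. For every fixed $p$, this threshold is $\ln\kappa+o(1)$ as $\delta\to0$ (Sections 4 and 5).
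- For fixed $p\ge1/2$ and $\delta=1/|A|$, a value that arises from maximum-likelihood estimation, the threshold for matching the optimum is $(1\pm o(1))\ln\ln|A|$ (Section 6).

## 2. RELATED WORK

The closest work is [12]. Its reduction, combined with the set-cover hardness of Dinur and Steurer [7], rules out finite solutions on general instances even with a logarithmically larger budget. Some restriction on the input is therefore needed for results like ours.

The SPINE algorithm of [12] extends a finite solution greedily and is analyzed through [13]. Boutsidis, Liberty and Sviridenko [3] analyze greedy minimization with a larger budget. On bounded instances, these arguments and Lemma 1 below give the factor $1+e^{-\beta}|A|$, which is linear in $|A|$ for every fixed $\beta$. The guarantee of Sviridenko, Vondrák and Ward [15] requires curvature bounded away from one, which bounded instances need not have.

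Barman, Fawzi and Fermé [2] obtain tight ratios for maximizing concave coverage. Such ratios control the gain over an initial solution, and do not give a constant factor for the loss that remains. In network inference, Gomez-Rodriguez, Leskovec and Krause [10] use weak arcs for external influence and also approximate a gain. The convex parametrization of the likelihood that we use appears in Netrapalli and Sanghavi [14].

Several of our tools are borrowed. Comparison with a Poisson variable, followed by pipage rounding [1], is the approach of [2]. The water-filling bound of Lemma 3 is that of Feng, Hu and Li [9], which is related to Cole and Gkatzelis [6]. Selecting large fractional variables outright, with cuts that depend on this selection, comes from knapsack-cover methods [4, 5]. Iterating a partial cover to obtain a full one is a classical hardness argument [8]. Our contribution is the thresholds, together with the reductions and rounding inequalities that establish them. In particular, we must account for the failed influence attempts of every extra arc.

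## 3. PRELIMINARIES

We use the model of [12]. A network $G=(V,D)$ has a rational probability $p_a\in(0,1)$ on each arc $a$. Arcs of probability zero are deleted. The traces of a set $A$ of actions are listed explicitly.

An *activation* $i$ is the event that a node other than $\Omega$ performs an action, and we assume there is at least one. Let $F_i\ne\emptyset$ be the set of arcs into that node that may have caused it. Each arc lies in at most $|A|$ of these sets. Let $c_a$ be the number of actions in which arc $a$ is known to have failed. Put

$$w_a=-\ln(1-p_a),\qquad w(S)=\sum_{a\in S}w_a,\qquad \phi(s)=-\ln(1-e^{-s}),$$

with $\phi(0)=\infty$. The negative log-likelihood, or *loss*, of $S\subseteq D$ is

$$\ell(S)=\sum_i\phi\big(w(S\cap F_i)\big)+\sum_{a\in S}c_aw_a .$$

We call the probabilities *calibrated* if every arc $a$ satisfies

$$c_a\le\sum_{i:\,a\in F_i}\lambda_i,\qquad\text{where }\lambda_i=-\phi'(w(F_i)).\tag{1}$$

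This says that $\partial\ell(D)/\partial w_a\le0$. Maximum-likelihood estimates in $(0,1)$ satisfy (1) with equality. Rounding them down preserves (1), since it increases the $\lambda_i$.

Given $\delta,p\in(0,1)$, write $q=1-p$, $\omega=-\ln q$ and $b_0=-\ln(1-\delta)$. Then $\beta_c=\omega/p$ and $\kappa=\phi(b_0)/\phi(b_0+\omega)$.

The series $\phi(s)=\sum_{j\ge1}e^{-js}/j$ gives, for $s>0$ and $t\ge0$,

$$e^{-s}\le\phi(s)\le-\phi'(s)=\frac1{e^s-1},\qquad \phi(s+t)\le e^{-t}\phi(s).\tag{2}$$

It also shows that $\phi$ is log-convex. Hence $\phi(s)/\phi(s+\omega)$ is nonincreasing, and $(e^s-1)\phi(s)=-\phi(s)/\phi'(s)$ is nondecreasing. By (2), we have $-\phi'/\phi\le1/p$ on $[\omega,\infty)$. Therefore, for $b\ge b_0$ and $m\ge\omega$,

$$\phi(b)\le\kappa\,\phi(b+\omega),\qquad \phi(b+\omega)\le e^{(m-\omega)/p}\phi(b+m).\tag{3}$$

## 4. SPARSIFICATION

**Problem 1 (Sparsification [12]).** *Given $G$, its probabilities, the log $A$ and an integer $k\le|D|$, find a set of $k$ arcs of minimum loss.*

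Let OPT be the minimum. A *$(\beta,\rho)$-approximation* returns a set $S$ with $|S|\le\lceil\beta k\rceil$ and $\ell(S)\le\rho\,\mathrm{OPT}$. Throughout, $\delta$, $p$ and $\beta\ge1$ are rational.

An arc $a$ is *forced* if $F_i=\{a\}$ for some $i$, and *optional* otherwise. Let $D_0$ be the set of forced arcs and $D_1=D\setminus D_0$. We assume $k\ge|D_0|$, since otherwise every solution has infinite loss.

**Definition 1.** *An instance is $(\delta,p)$-bounded if*

1. *its probabilities are calibrated;*
2. *every optional arc has probability at most $p$;*
3. *whenever $F_i$ contains an optional arc, the forced arcs alone give activation $i$ probability at least $\delta$, that is, $w(F_i\cap D_0)\ge b_0$.*

**Lemma 1.** *In a bounded instance, $\ell(S)$ is finite exactly when $S\supseteq D_0$. On such sets $\ell$ is nonincreasing and supermodular. Moreover, $\ell(D_0)\le|A|\cdot\mathrm{OPT}$.*

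*Proof.* Every $F_i$ meets $D_0$, which gives the first claim. By convexity of $\phi$, adding an arc $a\in F_i$ lowers the term of $i$ by at least $\lambda_iw_a$, so (1) gives monotonicity. Convexity also gives supermodularity.

For the last claim, charge each activation $i$ to a forced arc $a\in F_i$. Its term in $\ell(D_0)$ is at most $\phi(w_a)$, and each arc is charged at most $|A|$ times. On the other hand, $\mathrm{OPT}\ge\sum_{a\in D_0}(\phi(w_a)+c_aw_a)$. ∎

By monotonicity, a $(1,\rho)$-approximation can be padded to exactly $k$ arcs. It is thus an ordinary approximation algorithm for Problem 1.

**Complexity.** Lemma 1 shows that the infinite gap of [12, Theorem 2] cannot occur on bounded instances. We start instead from the following result [7, Corollary 1.5]: for every $\epsilon>0$, approximating Set Cover, or equivalently Hitting Set, within $(1-\epsilon)\ln n$ is NP-hard, where $n$ is the size of the instance.

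Let $\mathcal C$ be a nonempty family of at most $n$ nonempty sets whose union has at most $n$ elements. Suppose it has a hitting set of size at most $k_0$. Write $\delta=d'/d$ in lowest terms. Given positive integers $t\le n$ and $M$, we build an instance with $|A|=M|\mathcal C|+d$ actions.

The network has $n$ *source* nodes for each element, one dummy node, and $R=(n^2+1)|A|$ *target* nodes. All these nodes follow $\Omega$, and every target follows every source. As in the setting $\Delta t=\infty$ of [12], any followed node that acts earlier is a possible influencer. Every action starts at $\Omega$, and there are two kinds.

- For each $C\in\mathcal C$ there are $M$ *main* actions. They are performed by all sources of the elements of $C$, and then by all targets.
- There are $d$ further actions, performed by the dummy and by no source. All targets perform $d'$ of them, and no target performs the others.

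Arcs from sources to targets have probability $p$, and arcs from $\Omega$ to targets have probability $\delta$. Any other arc $(\Omega,u)$ has probability equal to the fraction of actions that $u$ performs. Set $k=\min\{|D|,\,|D_0|+Rtk_0\}$.

For a solution $S$ and a target $v$, let $S_v$ be the set of sources whose arc to $v$ lies in $S$. Let $n_v(C)$ count those that represent elements of $C$. We write $\operatorname{avg}$ for the average over targets.

**Lemma 2.** *This instance is $(\delta,p)$-bounded. With $\xi=1-d'\ln\delta-(d-d')\ln(1-\delta)$,*

$$\mathrm{OPT}\le R\big(M|\mathcal C|\,\phi(b_0+t\omega)+\xi\big).\tag{4}$$

*Every set $S$ of at most $\lceil\beta k\rceil$ arcs satisfies*

$$\operatorname{avg}|S_v|\le\beta(tk_0+3),\qquad \ell(S)\ge RM\operatorname{avg}\sum_{C\in\mathcal C}\phi\big(b_0+\omega\,n_v(C)\big).\tag{5}$$

*Proof.* The forced arcs are exactly those leaving $\Omega$, so conditions 2 and 3 hold. Optional arcs never fail, so they satisfy (1). An arc from $\Omega$ to a target fails $d-d'$ times and is the only explanation of $d'$ activations, each with $\lambda_i=(1-\delta)/\delta$. Hence it satisfies (1). The same calculation applies to the other forced arcs.

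For (4), keep $D_0$ and, at each target, the arcs from $t$ sources of each element of the hitting set. The main actions cost at most $M|\mathcal C|\phi(b_0+t\omega)$ per target, and the other actions cost $\xi-1$ per target. Each of the at most $n^2+1$ other nodes costs at most $|A|\ln2$, for a total of at most $R$.

The first inequality in (5) follows from $|D_0|\le2R$. The second counts only the main activations of targets. ∎

**Theorem 1.** *Fix $\delta,p\in(0,1)$ and $\beta\ge1$. Unless P = NP, there is no polynomial-time $(\beta,\rho)$-approximation on $(\delta,p)$-bounded instances in either of the following cases:*

*(a) $\beta<\beta_c$ and $\rho=|A|^{1-\beta/\beta_c-\epsilon}$ for a constant $\epsilon>0$;*

*(b) $\rho$ is a constant with $1\le\rho<\kappa e^{-\beta}$.*

*Proof.* We use such an algorithm to contradict [7]. Take a Hitting Set instance of large size $n$. By trying all values, we may assume that its optimum $k_0$ is known.

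(a) Put $\theta=\beta/\beta_c$. We may assume $\theta+\epsilon<1$. Choose a constant $\nu$ with $1/(\theta+\epsilon)<\nu<1/\theta$, and set

$$t=\lceil\nu\ln n/\omega\rceil,\qquad M=\lceil n^\nu/|\mathcal C|\rceil .$$

Then $|A|=O(n^\nu)$ and $\phi(b_0+t\omega)\le n^{-\nu}/p$, so (4) gives $\mathrm{OPT}=O(R)$. Run the algorithm and put $Z_v=\sum_Cq^{n_v(C)}$. By (2), (5) and $M\ge n^{\nu-1}$,

$$\operatorname{avg}Z_v\le\frac{e^{b_0}\ell(S)}{RM}=O\big(n^{1-\nu(\theta+\epsilon)}\big)=o(1).$$

Hence some target satisfies

$$p|S_v|+Z_v\le p\beta(tk_0+3)+1\le(\theta\nu\ln n+O(1))\,k_0 .$$

Keep each source in $S_v$ independently with probability $p$, take the corresponding elements, and add one element from each set that is still missed. The result is a hitting set of expected size at most $p|S_v|+Z_v$. The method of conditional expectations finds one of at most this size. Since $\theta\nu<1$, this contradicts [7].

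(b) Choose a constant $\epsilon>0$ with

$$\rho\le\kappa e^{-(1+3\epsilon)\beta}.\tag{6}$$

If $k_0<3/\epsilon$, exhaustive search finds an optimal hitting set. Otherwise set $t=1$, $M=n$, $\beta'=(1+2\epsilon)\beta$ and $\bar k=(1+\epsilon)\beta k_0$. By (4),

$$\mathrm{OPT}\le(1+o(1))\,RM|\mathcal C|\,\phi(b_0+\omega).$$

Run the algorithm and let $u_v$ be the fraction of sets $C$ with $n_v(C)=0$. Then (5) gives

$$\operatorname{avg}|S_v|\le\bar k,\qquad \operatorname{avg}u_v\le(1+o(1))\rho/\kappa\le e^{-\beta'} .$$

So some target satisfies $\beta'|S_v|/\bar k+e^{\beta'}u_v\le\beta'+1$. For this target, $|S_v|\le2\bar k$ and $u_v<1$. The inequality $1+z\le e^z$ also gives $u_v\le\exp(-\beta'|S_v|/\bar k)$.

Select the elements represented in $S_v$ and repeat on the sets still missed, keeping the same $n$ and $k_0$. The product of the fractions $u_v$ over all rounds but the last is at least $1/n$. The number of selected elements is therefore at most

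$$\frac{\bar k}{\beta'}\ln n+2\bar k=\Big(\frac{1+\epsilon}{1+2\epsilon}+o(1)\Big)k_0\ln n,$$

which again contradicts [7]. ∎

**A note on the probabilities.** In these instances the probabilities are calibrated, but they are not exact maximum-likelihood estimates. Their log-likelihood is, however, exponentially close to the maximum. In the full network, the main activations of targets cost at most $RM|\mathcal C|\phi(n\omega)$ in total. The rest of the loss is minimized by the observed frequencies that we use.

## 5. ALGORITHMS

One algorithm gives all our upper bounds. It finds a fractional selection of arcs, multiplies it by $\beta$, and rounds it. We first analyze a single activation.

### 5.1 Rounding one activation

Fix a base weight $b\ge b_0$ and a set of arcs with weights $0<w_a\le\omega$ and values $0\le x_a\le1/\beta$. Put

$$W=\sum_aw_a,\quad m=\sum_ax_aw_a,\quad \lambda=-\phi'(b+W),\quad f(s)=\phi(b)-\phi(b+s).$$

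Let $X$ be the total weight obtained by selecting each arc independently with probability $\beta x_a$. Then $\mathbb EX=\beta m\le W$.

We compare $X$ with a variable $Y$ that represents the unscaled fractional selection. Let $h$ be the largest number $h\ge0$ with $\sum_ax_a\min(w_a,h)\ge h$. Equality holds at $h$, and $h\le m$. Define

$$v_a=\max(w_a,h),\qquad \pi_a=x_aw_a/v_a .$$

If $h>0$, then $\sum_a\pi_a=1$. If $h=0$, then $\sum_a\pi_a=\sum_ax_a<1$. Let $Y$ equal $v_a$ with probability $\pi_a$, and $0$ with the remaining probability.

Then $\mathbb EY=m$ and $Y\le W$. If $m\le\omega$, then $Y\le\omega$. If $m>\omega$, then $h=m$ and $Y=m$ always. Define

$$\Psi=\mathbb E\,\phi(b+Y),\qquad \Phi=\mathbb E\,\phi(b+X)+(\beta-1)\lambda m .$$

The last term will pay for the additional failed attempts caused by scaling.

**Lemma 3.** *There is an explicit affine function $\psi$ with $\psi(x)=\Psi$ and $\psi(\mathbf 1_T)\le\phi(b+w(T))$ for every subset $T$ of the arcs. Its linear coefficients lie in $[-\phi(b),0]$.*

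*Proof.* Put $f_0=f(h)-hf'(h)$. Define $\tilde f(s)=sf'(h)$ for $s\le h$, and $\tilde f(s)=f(s)-f_0$ for $s\ge h$. This function is concave and vanishes at zero, so it is subadditive. Also $0\le\tilde f\le f\le f_0+\tilde f$. Hence

$$\psi(z)=\phi(b)-f_0-\sum_az_a\tilde f(w_a)$$

satisfies the required bounds. For every $a$ we have $x_a\tilde f(w_a)=\pi_a(f(v_a)-f_0)$. Since either $f_0=0$ or $\sum_a\pi_a=1$, we obtain $\psi(x)=\phi(b)-\mathbb Ef(Y)=\Psi$. ∎

If $m=0$, then $\Phi=\Psi$, so assume $m>0$ from now on. Let $N$ and $N'$ be Poisson variables, independent of $Y$, with means $\beta$ and $\mu=\beta m/\omega$. Put $\gamma=1-e^{-\beta}$.

**Lemma 4.** *The quantity $\mathbb E\phi(b+X)$ is at most both $\mathbb E\phi(b+YN)$ and $\mathbb E\phi(b+\omega N')$. For every $t>0$, we have $\mathbb E\min(X,t)\ge\gamma\,\mathbb E\min(Y,t)$.*

*Proof.* If $\chi$ is concave and $\chi(0)=0$, then $\chi(s)/s$ is nonincreasing. Therefore

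$$\sum_ax_a\chi(w_a)\ge\mathbb E\chi(Y),\qquad \sum_ax_a\chi(w_a)\ge\frac m\omega\chi(\omega).\tag{7}$$

Take $\chi(s)=1-e^{-js}$. Independence gives $\mathbb Ee^{-jX}\le\exp(-\beta\sum_ax_a\chi(w_a))$. By (7) and Jensen's inequality, this is at most $\mathbb Ee^{-\beta\chi(Y)}=\mathbb Ee^{-jYN}$. It is also at most $e^{-\mu\chi(\omega)}=\mathbb Ee^{-j\omega N'}$. Multiplying by $e^{-jb}/j$ and summing over $j$ proves the first claim.

Now take $\chi(s)=\min(s/t,1)$. We have $1-\chi(X)\le\prod(1-\chi(w_a))$, where the product is over the selected arcs. Hence

$$\mathbb E\chi(X)\ge1-e^{-\beta\,\mathbb E\chi(Y)}\ge\gamma\,\mathbb E\chi(Y),$$

by (7) and the concavity of $1-e^{-\beta z}$ on $[0,1]$. ∎

**Lemma 5.** *Put $\theta=\beta/\beta_c$.*

*(a) If $\beta\le\beta_c$, then $\Phi\le|A|^{1-\theta}\big((\kappa/p+\tfrac32)\Psi+\phi(b)/|A|\big)$.*

*(b) If $\beta\ge\beta_c$, then $\Phi\le(\kappa e^{-\beta}+\tfrac72)\Psi$.*

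*Proof.* Put $z_j=j(\beta-1)m$. Since $W\ge\beta m$,

$$(\beta-1)\lambda m\le\sum_{j\ge1}\frac{e^{-j(b+m)}}j\,z_je^{-z_j}\le\frac{\phi(b+m)}e\le\frac\Psi e .\tag{8}$$

The last step is Jensen's inequality. It remains to bound $\mathbb E\phi(b+X)$.

If $m\le\omega$, then Lemma 4 and (3) give

$$\mathbb E\phi(b+X)\le e^{-\beta}\phi(b)+\Psi\le(\kappa e^{-\beta}+1)\Psi,$$

and both claims follow. So assume $m>\omega$, in which case $\Psi=\phi(b+m)$.

(a) Put $z=e^{-m}$. For all $j\ge1$ we have $\mathbb Ee^{-j\omega N'}\le e^{-\mu p}=z^\theta$. Lemma 4 therefore gives $\mathbb E\phi(b+X)\le\phi(b)z^\theta$. Considering $z\ge1/|A|$ and $z<1/|A|$ separately shows that

$$z^\theta\le|A|^{1-\theta}(z+1/|A|).$$

By (2) and (3), $\phi(b)z\le(\kappa/p)e^{-b-m}\le(\kappa/p)\Psi$. Together with (8), this proves (a).

(b) We bound $\mathbb E\phi(b+\omega N')$. Since $\beta/\omega\ge1/p$, inequality (3) shows that the event $N'=0$ contributes

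$$e^{-\beta}e^{-\beta(m-\omega)/\omega}\phi(b)\le\kappa e^{-\beta}\Psi .$$

For each integer $j\ge1$,

$$\frac{\phi(b+j\omega)}{\phi(b+m)}\le1+\frac{e^m-1}{e^{j\omega}-1}.$$

This is clear if $j\omega\ge m$. Otherwise, the monotonicity of $(e^s-1)\phi(s)$ bounds the ratio by $(e^m-e^{-b})/(e^{j\omega}-e^{-b})$, which is at most $(e^m-1)/(e^{j\omega}-1)$.

Next, $1-q^j\ge jpq^{j-1}$ implies

$$\frac1{e^{j\omega}-1}=q^j\Big(1+\frac{q^j}{1-q^j}\Big)\le q^j+\frac{2q^{j+1}}{(j+1)p}.$$

With $j=N'$, the right side has expectation at most $e^{-\mu p}(1+2/(\mu p))$. Since $\mu p\ge m$, the event $N'\ge1$ contributes at most

$$\big(1+(1-e^{-m})(1+2/m)\big)\Psi\le3\Psi,$$

where we used $e^{-m}\ge(2-m)/(2+m)$. Adding (8) proves (b). ∎

To match the optimum, the benefit of the extra arcs must pay for their failed attempts in full.

**Lemma 6.** *We have $\Phi\le\Psi$ in each of the following cases:*

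*(i) $p\ge1/2$ and $\beta\ge\ln\kappa+3$;*

*(ii) $\beta\ge\ln\kappa+\epsilon$, where $\epsilon>0$ and $\delta$ is sufficiently small in terms of $p$ and $\epsilon$.*

*Proof.* Define

$$\sigma=\mathbb E\big[q^{N-1}\mathbf 1_{N\ge1}\big],\qquad \tau=\sup_{z\ge(\beta-1)\omega}ze^{-z},\qquad K=\int_{1/\beta}^1\frac{1-s}{s+1/\beta}\,ds .$$

We first check that

$$\beta\ge\frac\omega{p^2},\qquad \kappa e^{-\beta}+\sigma+\tau\le1,\qquad \frac K{K+1}(\gamma-\sigma)\ge\kappa e^{-\beta}.\tag{9}$$

In case (i), (2) gives $\kappa\ge e^\omega\ge2$, so $\beta\ge\omega+3>3.69$. The first condition follows from $\omega/p^2-\omega=\omega e^{-\omega}(1+p)/p^2\le6/e<3$. The other two follow from

$$\kappa e^{-\beta}<0.05,\quad \sigma\le2e^{-\beta/2}<0.32,\quad \tau<0.37,\quad \gamma>0.97,\quad K\ge\tfrac34\int_{1/3}^1(1-s)\,ds=\tfrac16 .$$

In case (ii), letting $\delta\to0$ forces $\beta\to\infty$. Then $\sigma,\tau\to0$, $\gamma\to1$ and $K\to\infty$, while $\kappa e^{-\beta}\le e^{-\epsilon}$. So (9) holds in both cases.

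By (2), we also have

$$\mathbb E\phi(b+\omega N)\le e^{-\beta}\phi(b)+\sigma\phi(b+\omega).\tag{10}$$

*Case $m>\omega$.* For all $j\ge1$,

$$\mathbb Ee^{-j\omega N'}\le e^{-(\mu-\beta)p}\,\mathbb Ee^{-j\omega N}.$$

The first condition in (9) gives $(\mu-\beta)p\ge(m-\omega)/p$. Lemma 4, (10) and (3) now yield $\mathbb E\phi(b+X)\le(\kappa e^{-\beta}+\sigma)\Psi$. In (8) we may replace $1/e$ by $\tau$. The second condition in (9) then gives $\Phi\le\Psi$.

*Case $m\le\omega$.* Let $g(s)=f(s)-\lambda s$. On $[0,W]$ this function is concave and strictly increasing, with $g(0)=0$ and $g'(W)=0$. We have $\Psi-\Phi=\mathbb Eg(X)-\mathbb Eg(Y)$. Put

$$U=\mathbb Eg(Y)>0,\qquad \Gamma=\frac{\mathbb Eg(X)}U-\gamma,\qquad \eta=\frac{\lambda m}U,\qquad \zeta=\frac{\gamma-\sigma}\kappa\in[0,1].$$

We must show $\Gamma\ge e^{-\beta}$. We prove one bound for small $\eta$ and another for large $\eta$.

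For the first bound, direct differentiation gives

$$\frac{sf'(s)}{f(s)}=\frac s{e^s-1}\cdot\frac{1-e^{-f(s)}}{f(s)}.$$

Both factors are positive and decreasing. Hence $f(js)/f(s)$ is nonincreasing in $s$ for every integer $j\ge0$. Since $Y\le\omega$, Lemma 4 gives

$$\mathbb Ef(X)\ge\mathbb Ef(YN)\ge\frac{\mathbb Ef(\omega N)}{f(\omega)}\,\mathbb Ef(Y).$$

By (10) and (3),

$$\mathbb Ef(\omega N)\ge\gamma f(\omega)+(\gamma-\sigma)\phi(b+\omega)\ge(\gamma+\zeta)f(\omega).$$

Now $\Gamma U=\mathbb Ef(X)-\gamma\mathbb Ef(Y)-(\beta-\gamma)\lambda m$ and $\mathbb Ef(Y)\ge U$. Therefore

$$\Gamma\ge\zeta-\beta\eta.\tag{11}$$

For the second bound, write $g(s)=\int_0^W\min(s,t)(-g''(t))\,dt$ for $s\in[0,W]$. Then

$$\Gamma U=\int_0^W\big(\mathbb E\min(X,t)-\gamma\,\mathbb E\min(Y,t)\big)(-g''(t))\,dt .$$

The difference inside the integral is nonnegative by Lemma 4. It is also at least $m(\beta t/W-1)$, because $\min(X,t)\ge tX/W$. Restricting to $t\ge W/\beta$ and integrating by parts gives

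$$\Gamma U\ge\beta m\int_{1/\beta}^1g'(sW)\,ds .$$

Put $J=g'(0)$. Concavity gives $U\le Jm$, so $\lambda/J\le\eta$. The function $1/f'(t)=e^{b+t}-1$ is convex, with values $1/(\lambda+J)$ at $0$ and $1/\lambda$ at $W$. Bounding it by its chord gives

$$g'(sW)\ge\frac{\lambda(\lambda+J)}{\lambda+sJ}-\lambda=\lambda\,\frac{1-s}{s+\lambda/J}\ge\lambda\,\frac{1-s}{s+\eta}.$$

Since $\eta/(s+\eta)$ increases with $\eta$, we obtain

$$\Gamma\ge\beta\eta\int_{1/\beta}^1\frac{1-s}{s+\eta}\,ds\ge K\min(1,\beta\eta).\tag{12}$$

Use (11) if $\beta\eta\le\zeta/(K+1)$, and (12) otherwise. Either way $\Gamma\ge K\zeta/(K+1)$, which is at least $e^{-\beta}$ by (9). ∎

### 5.2 A cutting-plane algorithm: CUTSPARSE

Put $r=k-|D_0|$. If $r=0$, the set $D_0$ is optimal, so assume $r\ge1$. Let

$$P=\Big\{x\in[0,1]^{D_1}:\sum_ax_a\le r\Big\}.$$

For $y\in[0,1]^{D_1}$, let $\bar\ell(y)$ be the expected loss when we keep $D_0$ and select each optional arc $a$ independently with probability $y_a$.

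Given $x\in P$, define $y(x)_a=\min(1,\beta x_a)$ and $B=D_0\cup\{a\in D_1:\beta x_a\ge1\}$. Apply Section 5.1 to each activation $i$, with base weight $b_i=w(F_i\cap B)$ and arc set $F_i\setminus B$. Its parameter $\lambda$ equals $\lambda_i$. Denote the resulting objects by $\psi_i$, $\Psi_i$ and $\Phi_i$. If $F_i\subseteq B$, take all three to be the constant $\phi(b_i)$. Define the affine functions

$$C_x(z)=\sum_{a\in B}c_aw_a+\sum_{a\notin B}c_aw_az_a,\qquad \mathcal L_x(z)=\sum_i\psi_i(z)+C_x(z).$$

For every $T\subseteq D_1$, Lemmas 3 and 1 give

$$\mathcal L_x(\mathbf 1_T)\le\ell(B\cup T)\le\ell(D_0\cup T).\tag{13}$$

The expected cost of failed attempts under $y(x)$ is $C_x(x)+(\beta-1)\sum_{a\notin B}c_aw_ax_a$. Bounding the second term by (1), we get

$$\bar\ell(y(x))\le\sum_i\Phi_i+C_x(x),\qquad \mathcal L_x(x)=\sum_i\Psi_i+C_x(x).\tag{14}$$

The algorithm has two phases and an accuracy parameter $\varepsilon_0>0$.

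**Algorithm 1** CUTSPARSE

1. Run the ellipsoid method over $P$. Record each center $x\in P$, and cut there along the gradient of $\mathcal L_x$.
2. For each recorded $x$, round $y(x)$ to a set of arcs by pipage rounding.
3. Return the rounded set of smallest loss.

Below, "polynomial time" means polynomial in the instance size, the bit lengths of $\delta,p,\beta$, and $\log(1/\varepsilon_0)$.

**First phase.** The map $x\mapsto\mathcal L_x(x)$ need not be convex. We use only that each $\mathcal L_x$ is at most OPT at an optimal solution.

**Lemma 7.** *In polynomial time, the first phase records a point $x$ with $\mathcal L_x(x)\le\mathrm{OPT}+\varepsilon_0$.*

*Proof.* Let $x^*\in P$ indicate the optional arcs of an optimal solution. By (13), $\mathcal L_x(x^*)\le\mathrm{OPT}$ for all $x$. The linear coefficients of $\mathcal L_x$ have absolute value at most $|A|(\phi(b_0)+\omega)$. So there is a number $\alpha\in(0,1)$ of polynomial bit length such that every $\mathcal L_x$ is at most $\mathrm{OPT}+\varepsilon_0/2$ on

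$$P^*=(1-\alpha)x^*+\alpha P .$$

This subset of $P$ has volume at least $\alpha^{|D_1|}/|D_1|!$.

At a center outside $P$, cut along a violated constraint. At a center $x\in P$, keep the half-space $\{z:u\cdot(z-x)\le0\}$. Here $u$ is a nonzero rational vector within $\varepsilon_0/(2|D_1|)$ of $\nabla\mathcal L_x$ in each coordinate. If $\mathcal L_x(x)>\mathrm{OPT}+\varepsilon_0$, this half-space contains $P^*$.

Started from a ball containing $P$, the central-cut ellipsoid method [11, Section 3.2] maintains an ellipsoid containing every point of $P$ that survives all cuts. Using polynomial precision, it brings the volume below $\alpha^{|D_1|}/|D_1|!$ in polynomially many steps. Some cut must therefore remove part of $P^*$, and its center is the required point. ∎

**Second phase.** We round a recorded point with almost no increase in loss.

**Lemma 8.** *Given a rational $x\in P$, we can find in polynomial time a set $S$ with $|S|\le\lceil\beta k\rceil$ and $\ell(S)\le\bar\ell(y(x))+\varepsilon_0$.*

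*Proof.* By Lemma 1, the multilinear function $\bar\ell$ is nonincreasing and has nonnegative mixed second derivatives. It is thus concave along every direction $\mathbf 1_a-\mathbf 1_{a'}$.

Start from $y(x)$. While two coordinates are fractional, move along their direction to the better endpoint in the cube. Each move makes a coordinate integral and does not increase $\bar\ell$. Round the last fractional coordinate, if any, up. The result has at most $|D_0|+\lceil\beta r\rceil\le\lceil\beta k\rceil$ arcs. It suffices to evaluate $\bar\ell$ within $\varepsilon_0/(2|D_1|)$ at each endpoint.

To do so, fix an activation $i$ and let $Z=e^{-w(S\cap F_i)}$ for the random set $S\supseteq D_0$. Then $Z\le1-\min_ap_a$, and we need $\mathbb E[-\ln(1-Z)]$. For every positive integer $H$ and every $z\in[0,1]$,

$$-\ln(1-Z)=\sum_{j=0}^{H-1}\ln(1+Z^{2^j})-\ln(1-Z^{2^H}),\qquad \ln(1+z)=\ln2-\sum_{l\ge1}\frac{(1-z)^l}{l\,2^l}.$$

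A polynomially large $H$ makes the last term of the first identity negligible, and the second series converges geometrically. We are left with a linear combination of polynomially many moments $\mathbb EZ^l$, whose exponents and coefficients have polynomial bit length. Each moment equals

$$\prod_{a\in F_i}\big(1-y_a+y_a(1-p_a)^l\big),$$

where $y_a=1$ on $D_0$. Repeated squaring approximates it to polynomially many bits. ∎

The two phases give the following guarantee.

**Theorem 2.** *On $(\delta,p)$-bounded instances, CUTSPARSE is a deterministic $(\beta,\rho)$-approximation with*

*(a) $\rho=(\kappa/p+3)\,|A|^{1-\beta/\beta_c}$ if $1\le\beta\le\beta_c$;*

*(b) $\rho=\kappa e^{-\beta}+4$ if $\beta\ge\beta_c$;*

*(c) $\rho=1$ if $p\ge1/2$ and $\beta\ge\ln\kappa+3$;*

*(d) $\rho=1$ if $\beta\ge\ln\kappa+\epsilon$, where $\epsilon>0$ and $\delta$ is sufficiently small in terms of $p$ and $\epsilon$.*

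*Its running time is polynomial in the instance size and the bit lengths of $\delta$, $p$ and $\beta$.*

*Proof.* The likelihoods of all subnetworks are rational numbers in $[0,1)$ with a common denominator $Q$ of polynomial bit length. Hence $\mathrm{OPT}\ge1/Q$, and distinct finite losses differ by at least $1/Q$. Choose $\varepsilon_0\le1/(2Q(\kappa/p+5))$ of polynomial bit length.

Take the point $x$ from Lemma 7. Sum the bounds of Lemma 5 or Lemma 6 over all activations, and use (14) with $C_x(x)\ge0$. In case (a), also use $\sum_i\phi(b_i)\le\ell(D_0)\le|A|\,\mathrm{OPT}$ from Lemma 1. We obtain

$$\bar\ell(y(x))\le\begin{cases}|A|^{1-\beta/\beta_c}\big((\kappa/p+\frac32)(\mathrm{OPT}+\varepsilon_0)+\mathrm{OPT}\big)&\text{in case (a),}\\[2pt] (\kappa e^{-\beta}+\frac72)(\mathrm{OPT}+\varepsilon_0)&\text{in case (b),}\\[2pt] \mathrm{OPT}+\varepsilon_0&\text{in cases (c) and (d).}\end{cases}$$

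Lemma 8 adds at most $\varepsilon_0$, and the choice of $\varepsilon_0$ gives (a) and (b). In cases (c) and (d), the returned loss is less than $\mathrm{OPT}+1/Q$, so it is at most OPT. ∎

Part (a) matches the exponent in Theorem 1(a), and part (b) matches Theorem 1(b) up to an additive 4. Theorem 1(b) with $\rho=1$ shows that $\ln\kappa$ cannot be lowered in part (d), and that part (c) is tight up to an additive 3.

## 6. APPLICATION: MAXIMUM-LIKELIHOOD NETWORKS

Consider the setting $\Delta t=\infty$ used in the experiments of [12], with maximum-likelihood probabilities that are all below one. Suppose that every node $v\ne\Omega$ initiates at least one action, meaning that $\Omega$ is its only possible influencer in that action.

The arc $a=(\Omega,v)$ is then forced, and it belongs to $F_i$ for every activation of $v$. Equality in (1) gives

$$\frac{1-p_a}{p_a}\le c_a\le|A|-1,$$

so $p_a\ge1/|A|$. If the optional arcs have probability at most $p$, the instance is therefore $(1/|A|,p)$-bounded. Irrational estimates can be rounded down while keeping these bounds. On such instances, a doubly logarithmic increase in the budget recovers the optimal likelihood.

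**Corollary 1.** *Fix $p\in[1/2,1)$ and consider $(1/|A|,p)$-bounded instances with $|A|$ large. They admit a polynomial-time $(\ln\ln|A|+O(1),\,1)$-approximation. Unless P = NP, they admit no polynomial-time $((1-\epsilon')\ln\ln|A|,\,1)$-approximation for any constant $\epsilon'\in(0,1)$.*

*Proof.* For $\delta=1/|A|$ we have $\kappa=\Theta(\ln|A|)$, so Theorem 2(c) gives the algorithm.

For the lower bound, run the proof of Theorem 1(b) with $\delta=1/n$. Every instance it builds has $n\le|A|\le n^2+n$, and is thus $(1/|A|,p)$-bounded. The assumed algorithm has $\rho=1$ and budget factor at most $\beta=(1-\epsilon')(\ln\ln n+1)$. Since $\kappa=\Theta(\ln n)$, condition (6) holds for large $n$ with $\epsilon=\epsilon'/3$. The two $o(1)$ estimates in that proof remain valid, because $\xi=O(\log n)$, $\phi(b_0+\omega)$ is bounded away from zero, and $\beta=o(\log n)$. ∎

## 7. CONCLUSIONS AND FUTURE WORK

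Sparsification remains hard to approximate within a polynomial factor even when finite solutions are trivial. On $(\delta,p)$-bounded instances we determined the optimal exponent of that factor and the exact budget $\beta_ck$ at which it becomes a constant. We also determined that constant up to an additive 4. For $p\ge1/2$, we located the budget factor needed to match the optimum up to an additive 3.

Several questions remain. The exact constant for $\beta>\beta_c$ is open in general. Our hard instances use calibrated probabilities that are exponentially close to optimal in log-likelihood, and we have not proved the same lower bounds for exact maximum-likelihood estimates. Finally, CUTSPARSE relies on the ellipsoid method and has not been tested experimentally. It would be useful to obtain its guarantees with an algorithm as fast as SPINE.

## 8. REFERENCES

[1] A. A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8, 2004.

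[2] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

[3] C. Boutsidis, E. Liberty, and M. Sviridenko. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528, 2015.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[5] C. Chekuri, K. Quanrud, and Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413, 2019.

[6] R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. In *STOC*, 2015.

[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] Y. Feng, W. Hu, and S. Li. New convex programming technique for Nash social welfare and scheduling. arXiv:2604.24120, 2026.

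[10] M. Gomez-Rodriguez, J. Leskovec, and A. Krause. Inferring networks of diffusion and influence. In *KDD*, 2010.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] M. Mathioudakis, F. Bonchi, C. Castillo, A. Gionis, and A. Ukkonen. Sparsification of influence networks. In *KDD*, 2011.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions, I. *Mathematical Programming*, 14, 1978.

[14] P. Netrapalli and S. Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779, 2012.

[15] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. In *SODA*, 2015. arXiv:1311.4728.
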